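\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\F{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\bl{\underline{\beta}}
\def\bu{\overline{\beta}}

\begin{document}

\title{Learning Control Independent of the Trial Length for Stable and Stably Invertible Nonlinear Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of data-driven iterative learning control (ILC) for nonlinear systems is usually proved for a fixed trial length, with constants that may grow exponentially in that length. This paper determines when the dependence can be removed. The plants are unknown single-input single-output discrete-time systems with bounded partial derivatives and an input gain of known sign that is bounded away from zero. It is shown that a convergent feedforward law with input, transient and disturbance bounds independent of the trial length exists if and only if the plant and its inverse dynamics are incrementally stable. In that case a linear P-type law, whose gain is switched on and off in a travelling periodic pattern, achieves such bounds and a geometric rate. It needs no model and no positive realness. The best possible rate is also found. Suppose that the incremental impulse responses of the plant and its inverse are bounded by $M\rho^{j}$ at lag $j$, and that the input gain has a prescribed modulus of continuity. Then the optimal disturbance-free convergence factor per trial, in the worst case over all such plants of all finite orders and over all trial lengths, is exactly $\rho$.
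\end{abstract}

\section{Introduction}\label{sec1}

\IEEEPARstart{I}{terative} learning control (ILC) improves the input of a repeated task by using the errors recorded in earlier trials \cite{akm,bta}. Much of its appeal comes from how little it needs to know. Because a trial has a finite length $T$, the sign and rough size of the input gain suffice for convergence to perfect tracking, even for nonlinear time-varying plants. The finite length also hides a difficulty. A convergent law may amplify the error by a factor exponential in $T$ before reducing it, and this happens even for stable minimum-phase linear plants \cite{longman}. Guarantees for long trials therefore need constants that do not depend on $T$.

For linear plants there are several classes of remedies. The first imposes a frequency-domain, diagonal-dominance or positive-real condition on the plant, or on its mismatch with a model \cite{longman,ng,mcb,ohd}. The closely related notion for repetitive processes is stability along the pass \cite{rgo}. The second class lets the learning gain decay with time \cite{lb}, which slows learning at the end of a long trial. The third obtains the adjoint of the plant from time-reversed experiments \cite{yw}, which relies on linearity and time invariance.

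For unknown nonlinear plants, data-driven ILC combines dynamical linearization with adaptive estimation, see, e.g., \cite{chjh}. The starting point of this paper is the work of Meng and Zhang \cite{mz}. Under bounded partial derivatives and a sign-fixed input gain, they prove boundedness, perfect tracking and robustness to nonrepetitive uncertainties for each fixed $T$. They also single out independence of $T$ as a desirable property of a design condition \cite[Remark 7]{mz}. Their condition, however, involves a bound on the parameter estimates whose value in their proof grows with $T$. Their trajectory bounds are accumulated by induction over the $T$ time steps, and no rate is given. The local exponential stability theory of \cite{ab} explicitly sets independence of $T$ aside. Recent designs for nonlinear plants exploit a known parameterization \cite{gst}, or gain speed by learning only a few target instants \cite{lxto}.

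Two questions thus arise. Which unknown nonlinear plants can be learned with bounds independent of $T$, and how fast? We address both for the systems of \cite{mz}. The main contributions are as follows.
\begin{enumerate}
\item
We give a necessary and sufficient condition. A convergent feedforward law with input, transient and disturbance bounds independent of $T$ exists exactly when the plant and its inverse dynamics are incrementally stable (Theorem \ref{thm4}). Necessity holds even if the model is known.

\item
We give one simple design for all these plants: a linear P-type law with a travelling on--off gain. Let the incremental impulse responses of the plant and its inverse be bounded by $M\rho^{j}$, where $\rho=e^{-1/\tau}$ and $\tau\geq1$. Without disturbances, the law achieves
\[
\|e_k\|_\infty\leq(2M\tau)^{c}\,e^{-k/(c\tau)}\,\|e_0\|_\infty\quad\hbox{for all $k$ and all $T$},
\]
where $c$ depends only on the derivative bounds (Theorem \ref{thm1}). One variant is monotone up to any factor $1+\epsilon$, and another needs no knowledge of $M$ and $\rho$ (Corollary \ref{cor1}). No linear law built from fixed, summable, time-invariant filters has such a guarantee in general (Proposition \ref{prop1}).

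\item
We determine the optimal rate. In the worst case over these plants, of all finite orders, and over all $T$, no learning law has a convergence factor below $\rho$ (Theorem \ref{thm2}). So the time constant $c\tau$ above is optimal up to $c$. If the input gain has a prescribed modulus of continuity, the optimal factor equals $\rho$ (Theorem \ref{thm3}). The best decay per trial is then the plant's own decay per sample.
\end{enumerate}

To our knowledge these results are new, but several ingredients are known. Learning the early part of a trajectory first is an old idea, called learning in a wave by Longman and coworkers and used in practice as horizon extension, see, e.g., \cite{sydora}. A single wave needs a number of trials proportional to $T$. We run many waves at once, as in wavefront scheduling \cite{lamport}, and the main work is to bound their interference. Using the input and error dynamics together follows the double-dynamics analysis (DDA) of \cite{mm,mz}. The lower bound is a resisting-oracle argument in the sense of \cite{ny}. A related link between stability and the number of parallel iterations appears in \cite{gkz}, for Newton-type evaluation of a known recurrence.

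Section \ref{sec2} states the problem and Section \ref{sec3} presents the algorithm. Convergence and optimality are established in Section \ref{sec4}. Section \ref{sec5} treats robustness and the necessary and sufficient condition. An analytical example and conclusions follow in Sections \ref{sec6} and \ref{sec7}. The lemmas are proved in the appendices.

{\it Notations:} We write $\Z_+=\{0,1,\ldots\}$ and $\Z_T=\{0,\ldots,T\}$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the maximum row sum norm of a matrix. Vectors in $\R^T$ are indexed by $\Z_{T-1}$, and entries with negative index are zero. The $(t,s)$ entry of a matrix $A$ is $A(t,s)$. For real $x$, the remainder $x\bmod N$ lies in $[0,N)$. The indicator of a statement $P$ is $1_{P}$.

\section{Problem Statement}\label{sec2}

As in \cite{mz}, consider the system
\begin{equation}\label{sys}
y_k(t+1)=f\left(y_k(t),\ldots,y_k(t-l),u_k(t),\ldots,u_k(t-n),t\right)+w_k(t),\quad t\in\Z_{T-1},
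\end{equation}
with $y_k(0)=y_{\rm in}+\delta_k$ and $y_k(i)=u_k(i)=0$ for $i<0$. Here $k\in\Z_+$ is the trial index, all signals are scalar, $w_k$ is a disturbance and $\delta_k$ is an initial shift. The unknown function $f(x_1,\ldots,x_{l+n+2},t)$ is defined for all $t\in\Z_+$, so that $T$ may be arbitrary. The {\it disturbance-free case} is $w_k=0$ and $\delta_k=0$ for all $k$.

We collect $u_k(t)$ and $w_k(t)$ in vectors $u_k,w_k\in\R^T$. The $t$th entries of $y_k\in\R^T$ and of the reference $y_d\in\R^T$ are their values at time $t+1$. The tracking error is $e_k=y_d-y_k$. A {\it learning law} is a deterministic rule that computes $u_k$, $k\geq1$, from $T$, $y_d$ and the inputs and outputs of trials $0,\ldots,k-1$. The first assumption is that of \cite{mz}.
\begin{enumerate}
\item[(A1)]
Each $f(\cdot,t)$ is continuously differentiable, and there are constants $0<\bl\leq\bu$ such that, everywhere,
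\[
\left|\partial f/\partial x_i\right|\leq\bu\quad(1\leq i\leq l+n+2),\qquad\partial f/\partial x_{l+2}\geq\bl.
\]
\end{enumerate}
We call $\partial f/\partial x_{l+2}$ the input gain. The nonrepetitiveness between trials $i$ and $j$ is measured by
\[
\Delta_{i,j}=\|w_i-w_j\|+\bu\,|\delta_i-\delta_j|.
\]

{\bf Problem Statement.} Call the plant {\it uniformly learnable} if there are a learning law and a constant $C_0$ such that, for all $T$, $y_d$, $u_0$ and all sequences $(w_k,\delta_k)$,
\begin{align}
&\|e_k\|+\|u_k-u_0\|\leq C_0\Big(\|e_0\|+\max_{i\leq k}\Delta_{i,0}\Big),\quad\forall k\in\Z_+,\label{U1}\\
&e_k\to0\quad\hbox{whenever}\quad\Delta_{k,k-1}\to0.\label{U2}
\end{align}
In this definition the law may depend on $f$. Our objectives are to characterize the uniformly learnable plants, to learn them without a model, and to find the best rate that holds for all $T$.

Write (\ref{sys}) as $y_k=Y(u_k,w_k,\delta_k)$. Along the trajectory generated by $(u,w,\delta)$, define lower triangular band matrices $A,B\in\R^{T\times T}$ by
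\[
A(t,t)=1,\quad A(t,t-i)=-\frac{\partial f}{\partial x_i}\ \ (1\leq i\leq l+1),\quad
B(t,t-j)=\frac{\partial f}{\partial x_{l+2+j}}\ \ (0\leq j\leq n),
\]
where the derivatives are taken at time $t$. The chain rule gives
\begin{equation}\label{jac}
\Theta\triangleq\frac{\partial Y}{\partial u}=A^{-1}B,\qquad
\frac{\partial Y}{\partial w}=A^{-1},\qquad
\left\|\frac{\partial Y}{\partial\delta}\right\|\leq\bu\,\|A^{-1}\|.
\end{equation}
Incremental stability of the plant and of its inverse dynamics is understood as follows.
\begin{enumerate}
\item[(A2)]
There is a finite $\kappa$ such that $\|A^{-1}\|\leq\kappa$ and $\|B^{-1}\|\leq\kappa$ for all $T$ and all $(u,w,\delta)$.
\end{enumerate}

\begin{rem}
For a linear time-invariant plant, (A2) says that all poles and zeros, including cancelled ones, lie in the open unit disc. It does not restrict the phase to any sector. For a nonlinear plant, it suffices that $\sum_{i=1}^{l+1}|\partial f/\partial x_i|\leq a$ and $\sum_{j=1}^{n}|\partial f/\partial x_{l+2+j}|\leq a\bl$ for some $a<1$. Theorem \ref{thm4} shows that (A2) cannot be weakened.
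\end{rem}

\section{Travelling-Gain ILC}\label{sec3}

The design rests on a version of the dynamical linearization of \cite{mz} that also covers the inverse of the plant. Put
\[
\chi=\bu/\bl,\qquad\Lambda=\chi\left(1+\chi+\bu\right).
\]

\begin{lem}\label{lem1}
Under (A1), the map $Y(\cdot,w,\delta)$ is a $C^1$ diffeomorphism of $\R^T$, $\Theta(t,t)\in[\bl,\bu]$, and
\begin{equation}\label{near}
|\Theta(t,t-j)|\leq\bl\Lambda^j,\qquad|\Theta^{-1}(t,t-j)|\leq\Lambda^j/\bu,\qquad j\geq1.
\end{equation}
If (A2) also holds, there are $M\geq\max\{\bu,1/\bl\}$ and $\rho\in(0,1)$ such that, for all $T$ and $(u,w,\delta)$,
\begin{equation}\label{far}
|\Theta(t,t-j)|\leq M\rho^j,\qquad|\Theta^{-1}(t,t-j)|\leq M\rho^j,\qquad j\geq0.
\end{equation}
\end{lem}

\begin{proof}
See Appendix \ref{apA}.
\end{proof}

Fix $\bl$ and $\bu$. For $M\geq\max\{\bu,1/\bl\}$ and $\rho\in(0,1)$, let $\F(M,\rho)$ be the class of plants, of any finite orders $l$ and $n$, that satisfy (A1), (A2) and (\ref{far}). We use the constants
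\[
\tau=\frac{1}{\ln(1/\rho)},\qquad L=\frac{M}{1-\rho},\qquad H=\frac{M^2}{\rho(1-\rho)},\qquad h_j=\min\{\Lambda^j,M^2\rho^j\}.
\]
Since $M^2\geq\chi\geq1$, we have $L\geq1$ and $\chi+\sum_{j\geq1}h_j\leq H$. Both $Y(\cdot,w,\delta)$ and its inverse are $L$-Lipschitz.

\medskip
\noindent{\bf Algorithm 1: Travelling-Gain ILC}
\begin{enumerate}
\item[(S1)]
Choose an initial input $u_0$, gains $\gamma(t)$, a real number $r\geq1$ and integers $W,R\geq1$. Put $N=W+R$ and $k=0$.
\item[(S2)]
Apply $u_k$ to (\ref{sys}) and record the output.
\item[(S3)]
For $t\in\Z_{T-1}$, compute the phase $\phi_k(t)=(k-rt)\bmod N$ and the mask $m_k(t)=1_{\phi_k(t)<W}$, and set
\begin{equation}\label{law}
u_{k+1}(t)=u_k(t)+\gamma(t)\,m_k(t)\left[y_d(t+1)-y_k(t+1)\right].
\end{equation}
Increase $k$ by one and return to (S2).
\end{enumerate}
\medskip

The gains are required to satisfy, for some $q\in[0,1)$ and along all trajectories,
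\begin{equation}\label{gain}
0<\gamma(t)\leq1/\bl,\qquad|1-\gamma(t)\Theta(t,t)|\leq q.
\end{equation}
The {\it standard gain} $\gamma(t)=2/(\bl+\bu)$ always does so, with $q=(\chi-1)/(\chi+1)$. Put $\nu=\rho^{1/r}$. The other parameters are selected so that, for some $\alpha,\mu\in(0,1)$ and $\eta>0$,
\begin{align}
&2\Lambda\alpha^r\leq\eta,\qquad q+2\eta\leq\mu\alpha,\label{C1}\\
&H\nu^R\leq\eta\alpha^W,\label{C2}\\
&10HN^2\alpha^{W-1}\leq\mu^R.\label{C3}
\end{align}
None of these conditions contains $T$, $l$ or $n$. The number $\mu$ will be the convergence factor, and
\[
C=2N\alpha^{-1}\nu^{-R}
\]
will bound the transient. The next lemma shows that a selection is always possible.

\begin{lem}\label{lem2}
The following hold for every class $\F(M,\rho)$.
\begin{enumerate}
\item
If (\ref{C1}) holds and $\nu<\mu$, then some $W$ and $R$ satisfy (\ref{C2}) and (\ref{C3}).
\item
If $\tau\geq1$, the standard gain admits a selection satisfying (\ref{C1})--(\ref{C3}) with $\mu\leq e^{-1/(c\tau)}$ and $C\leq(2M\tau)^c$. Here $c$ depends only on $\bl$ and $\bu$.
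\end{enumerate}
\end{lem}

\begin{proof}
See Appendix \ref{apB}.
\end{proof}

The restriction $\tau\geq1$ excludes no plant, because $\F(M,\rho)$ grows with $\rho$.

\begin{rem}
Each sample learns for $W$ trials and then rests for $R$ trials. The next sample follows the same schedule $r$ trials later. Thus a periodic train of learning windows travels forward in time. Condition (\ref{C1}) makes a window move slowly enough to clear the error under it. Condition (\ref{C2}) keeps neighbouring windows far enough apart. Condition (\ref{C3}) makes the progress in one window pay for the following rest.
\end{rem}

\section{Convergence Analysis Results}\label{sec4}

Fix any nominal pair $(\bar w,\bar\delta)$. Let $G=Y(\cdot,\bar w,\bar\delta)$ and $u_d=G^{-1}(y_d)$, and define
\[
v_k=u_k-u_d,\qquad z_k=G(u_k)-y_d,\qquad d_k=y_k-G(u_k).
\]
Then $e_k=-z_k-d_k$. In the disturbance-free case we take $(\bar w,\bar\delta)=(0,0)$, so that $d_k=0$. We keep $d_k$ in the next two lemmas for use in Section \ref{sec5}.

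\subsection{A Travelling Bound on the Tracking Error}

We first record the two dynamics on which the analysis is based.

\begin{lem}\label{lem3}
Apply Algorithm 1 with (\ref{gain}) to a plant in $\F(M,\rho)$. Let $q_k(t)=q$ if $m_k(t)=1$, and $q_k(t)=1$ otherwise. Put
\[
S_k(t)=\sum_{j\geq1}h_jm_k(t-j)|z_k(t-j)|,\qquad\Sigma_k(t)=\sum_{j\geq1}h_j|z_k(t-j)|.
\]
Then
\begin{align}
|z_{k+1}(t)|&\leq q_k(t)|z_k(t)|+S_k(t)+H\|d_k\|,\label{E}\\
\bu\,|v_k(t)|&\leq\chi|z_k(t)|+\Sigma_k(t),\label{I1}\\
|z_k(t)|&\leq\bu\,|v_k(t)|+\Sigma_k(t).\label{I2}
\end{align}
\end{lem}

\begin{proof}
See Appendix \ref{apC}.
\end{proof}

Inequality (\ref{E}) alone is not enough, because the error at a resting sample grows as the next window approaches. The input error of that sample, however, is frozen. Inequality (\ref{I1}) stores the progress of one window in the input error, and (\ref{I2}) recovers it when the next window arrives. This leads to a bound that travels with the mask.

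\begin{lem}\label{lem4}
In the setting of Lemma \ref{lem3}, let (\ref{C1})--(\ref{C3}) hold. Define
\[
a_k=\alpha^{-W-1}\Big(\mu^k\|z_0\|+H\sum_{i=0}^{k-1}\mu^{k-1-i}\|d_i\|\Big),\qquad V(x)=2N\alpha^W\nu^{W-x}.
\]
Then, for all $k$ and $t$, with $\phi=\phi_k(t)$,
\begin{align}
|z_k(t)|&\leq\alpha^{\phi}a_k&&\hbox{if }\phi<W+1,\label{P1}\\
|z_k(t)|&\leq V(\phi)a_k&&\hbox{if }\phi\geq W.\label{P2}
\end{align}
In particular,
\begin{equation}\label{iss}
\|z_k\|\leq C\Big(\mu^k\|z_0\|+H\sum_{i=0}^{k-1}\mu^{k-1-i}\|d_i\|\Big).
\end{equation}
For the bounds at trial $k$, the second inequality of (\ref{gain}) is needed only for the Jacobian of $G$ on the segments $[u_i,u_{i+1}]$, $i<k$.
\end{lem}

\begin{proof}
The proof follows a sample through learning, rest and re-entry. See Appendix \ref{apD}.
\end{proof}

\subsection{Convergence Independent of the Trial Length}

\begin{thm}\label{thm1}
Consider a disturbance-free plant in $\F(M,\rho)$. If Algorithm 1 is applied with (\ref{gain})--(\ref{C3}), then for all $T$, $y_d$, $u_0$ and $k$,
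\[
\|e_k\|\leq C\mu^k\|e_0\|,\qquad\|u_k-u_d\|\leq LC\mu^k\|e_0\|.
\]
If $\tau\geq1$, the standard gain and the selection of Lemma \ref{lem2} give
\[
\|e_k\|\leq(2M\tau)^c\,e^{-k/(c\tau)}\|e_0\|,
\]
where $c$ depends only on $\bl$ and $\bu$.
\end{thm}

\begin{proof}
Set $d_i=0$ in (\ref{iss}), and use that $G^{-1}$ is $L$-Lipschitz. The last bound follows from part 2) of Lemma \ref{lem2}.
\end{proof}

Thus $O(\tau\ln(2M\tau/\epsilon))$ trials reduce the error by a factor $\epsilon\in(0,1)$, however long the trial is. Since $C$ does not depend on $T$, the standard devices of continuation and doubling give two further results.

\begin{cor}\label{cor1}
The following hold in the disturbance-free case, for all $T$, $y_d$ and $u_0$.
\begin{enumerate}
\item
For every class $\F(M,\rho)$ and every $\epsilon>0$, there are a learning law and a number $\lambda<1$, independent of $T$, such that every plant in the class satisfies
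\[
\|e_k\|\leq(1+\epsilon)\lambda^{k-j}\|e_j\|,\quad\forall k\geq j\geq0.
\]
\item
There is one learning law, depending only on $\bl$ and $\bu$, under which every plant with (A1) and (A2) satisfies $\|e_k\|\leq C'\lambda^k\|e_0\|$. Here $C'$ and $\lambda<1$ depend on the plant but not on $T$, $y_d$ or $u_0$.
\end{enumerate}
\end{cor}

\begin{proof}
{\it 1):} Take a selection from Lemma \ref{lem2}, an integer $K$ with $C\mu^K\leq1/2$, and $s\in(0,1/(C+1))$. Work in stages of $K$ updates. If a stage begins with the error $E$, restart Algorithm 1 from the current input with the reference $y_d-(1-s)E$. The error relative to this reference starts at $sE$. By Theorem \ref{thm1}, its norm stays below $Cs\|E\|$ and ends below $s\|E\|/2$. Hence, throughout the stage,
\[
\left[1-(C+1)s\right]\|E\|\leq\|e_k\|\leq(1+Cs)\|E\|,
\]
and the next stage begins with an error of norm at most $(1-s/2)\|E\|$. The stage numbers of trials $j\leq k$ differ by at least $(k-j)/K-1$. With $\lambda=(1-s/2)^{1/K}$ we obtain
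\[
\|e_k\|\leq\frac{1+Cs}{\left[1-(C+1)s\right](1-s/2)}\,\lambda^{k-j}\|e_j\|.
\]
The fraction is at most $1+\epsilon$ for small $s$.

{\it 2):} For $i\geq1$, let the $i$th guess be $M_i=2^i\max\{\bu,1/\bl\}$ and $\tau_i=2^i$. Let $K_i$ be a number of updates after which Theorem \ref{thm1} halves the error if this guess is valid. Start with $i=1$, and run Algorithm 1 with the standard gain and the $i$th selection for $K_i$ updates. If the error has been halved, begin another run from the new input. Otherwise return to the input at which the run began, increase $i$, and begin another run.

By Lemma \ref{lem1}, some guess $i^*$ that is independent of $T$ is valid, so $i$ never exceeds $i^*$. Hence fewer than $i^*$ runs fail, and all runs have bounded length. By (\ref{E}), which holds for every mask, one update multiplies $\|e_k\|$ by at most $1+H$, where $H$ belongs to the valid guess. Since all other runs halve the error, the claim follows.
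\end{proof}

\subsection{The Optimal Convergence Factor}

We next show that the time constant $\tau$ in Theorem \ref{thm1} cannot be avoided. Fix $T$ and an integer $n$ with $5\rho^n<1$, and put
\[
\sigma=\rho(1-5\rho^n),\qquad\xi=\frac{\sigma^n}{1-\sigma^n}\leq\frac54\rho^n<\frac14.
\]
Let $\cS=\{(k,t):0\leq k\leq t\leq T-1,\ t\equiv k\pmod n\}$. Given signs $s_{k,t}\in\{-1,1\}$ for $(k,t)\in\cS$, define
\[
\pi_k(t)=\sum_{i<k:\ (i,t)\in\cS}s_{i,t}\sigma^i.
\]
The signs will be the digits of the desired input, and the plant will hide the digits of index greater than $k$ during trial $k$.

Choose a $C^1$ function $\psi:\R^n\to[0,1]$ such that
\[
\psi(p)=1\ \hbox{ if }\|p\|\leq2\xi,\qquad\psi(p)=0\ \hbox{ if }\|p\|\geq1-\xi,\qquad
\sum_{j=1}^n\left|\frac{\partial\psi}{\partial p_j}\right|\leq\frac1{1-4\xi}.
\]
To obtain it, take the function of $\|p\|$ that falls linearly from $1$ at $5\xi/2$ to $0$ at $1-3\xi/2$ and is constant elsewhere, and mollify it at radius $\xi/2$. For $(k,t)\in\cS$, let $\psi_{k,t}(x)=\psi(p)$ with
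\[
p_j=\sigma^{j-k}\left[x(t-j)-\pi_k(t-j)\right],\quad1\leq j\leq n.
\]
In terms of the scaled input $x=\bl u$, the plant is
\begin{equation}\label{hard}
y(t+1)=x(t)-g_t(x),\qquad g_t(x)=\sum_{k:\ (k,t)\in\cS}s_{k,t}\sigma^k\psi_{k,t}(x).
\end{equation}
It has input order $n$ and the constant input gain $\bl$, and $g_t=0$ for $t\geq T$.

\begin{lem}\label{lem5}
For every choice of signs, the plant (\ref{hard}) belongs to $\F(M,\rho)$, and its output satisfies $\|y\|\geq(1-\rho)\|x-\pi_T\|$ for all $x\in\R^T$.
\end{lem}

\begin{proof}
See Appendix \ref{apE}.
\end{proof}

\begin{thm}\label{thm2}
Let $5\rho^n<1$, $y_d=0$ and $u_0=0$. For every learning law and every $T$, there is a disturbance-free plant in $\F(M,\rho)$, with input order $n$ and constant input gain $\bl$, such that $\|e_0\|=1$ and
\begin{equation}\label{lower}
\|e_k\|\geq\frac34(1-\rho)\left[\rho(1-5\rho^n)\right]^k,\quad\forall k\in\Z_{T-1}.
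\end{equation}
This remains true if $u_k(t)$, $k\geq1$, may also depend on the current outputs $y_k(0),\ldots,y_k(t)$.
\end{thm}

\begin{proof}
We choose the signs in (\ref{hard}) while the law runs. When $x_k(t)=\bl u_k(t)$ has been applied and $(k,t)\in\cS$, set
\begin{equation}\label{adv}
s_{k,t}=-1\ \hbox{ if }x_k(t)\geq\pi_k(t),\qquad s_{k,t}=1\ \hbox{ otherwise}.
\end{equation}
Then $|x_k(t)-\pi_{k+1}(t)|\geq\sigma^k$. The later digits at time $t$ have total size at most $\xi\sigma^k$. Whatever their signs, it follows that
\begin{equation}\label{miss}
|x_k(t)-\pi_{k'}(t)|\geq(1-\xi)\sigma^k,\quad\forall k'>k.
\end{equation}

We claim that in trial $k$ the output at any time $t+1$ depends only on signs that have already been chosen. Let $(k',t)\in\cS$ with $k'>k$. Take $j\in\{1,\ldots,n\}$ with $j\equiv k'-k\pmod n$. Then $j\leq k'-k$, so $(k,t-j)\in\cS$, and (\ref{miss}) at this earlier time gives
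\[
\sigma^{j-k'}|x_k(t-j)-\pi_{k'}(t-j)|\geq(1-\xi)\sigma^{j+k-k'}\geq1-\xi.
\]
Hence $\psi_{k',t}(x_k)=0$ for all choices of the remaining signs. The terms of $g_t$ with index at most $k$ involve only $s_{k,t}$ and signs from earlier trials. This proves the claim. After $T$ trials we have therefore specified one fixed plant that produces all the observed data.

In trial $0$ only the terms of index $0$ contribute, and $\psi_{0,t}(0)=1$. Thus $\|e_0\|=1$. Finally, (\ref{miss}) with $t=k$ and $k'=T$ gives $\|x_k-\pi_T\|\geq\frac34\sigma^k$, and Lemma \ref{lem5} yields (\ref{lower}).
\end{proof}

For a class $\mathcal G$ of plants and a learning law, let $E_k$ be the supremum of the disturbance-free $\|e_k\|$ over all plants in $\mathcal G$ and all $T$, $y_d$, $u_0$ with $\|e_0\|\leq1$. The {\it optimal convergence factor} of the class is
\[
\mu^*(\mathcal G)=\inf_{\rm laws}\ \limsup_{k\to\infty}E_k^{1/k},
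\]
where the law may depend on the class but not on the plant. Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(x)\to0$ as $x\to0$. Denote by $\F_\omega(M,\rho)$ the plants in $\F(M,\rho)$ whose input gain satisfies
\[
\left|\frac{\partial f}{\partial x_{l+2}}(x,t)-\frac{\partial f}{\partial x_{l+2}}(x',t)\right|\leq\omega(\|x-x'\|),\quad\forall x,x',t.
\]
The case $\omega=0$ consists of the plants that are affine in $u_k(t)$ with an unknown time-varying gain.

\begin{thm}\label{thm3}
For every $\rho\in(0,1)$, $M\geq\max\{\bu,1/\bl\}$ and modulus $\omega$,
\[
\mu^*\left(\F_\omega(M,\rho)\right)=\rho.
\]
Without a modulus, $\rho\leq\mu^*(\F(M,\rho))\leq\rho^{1/c}$ for $\tau\geq1$, with $c$ as in Theorem \ref{thm1}.
\end{thm}

\begin{proof}
The plants of Theorem \ref{thm2} lie in both classes, so letting $n\to\infty$ gives both lower bounds. The bound $\rho^{1/c}$ is Theorem \ref{thm1}. It remains to achieve any given $\mu\in(\rho,1)$ on $\F_\omega(M,\rho)$.

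Choose $r>1$ with $\nu=\rho^{1/r}<\mu$, and then $\alpha\in(0,1)$ with $8\Lambda\alpha^{r-1}\leq\rho$. With $\eta=\rho\alpha/4$ and $q=\rho\alpha/2$, condition (\ref{C1}) holds. Lemma \ref{lem2} supplies $W$ and $R$, and hence $C\geq1$. Next choose an integer $P\geq1$ and $\varepsilon>0$ such that
\begin{equation}\label{eps}
2\omega(2L^2C\varepsilon)+L\rho^P\leq q\bl.
\end{equation}
All these choices depend only on $\mu$ and the class. Let $b(t)$ be the value of $\Theta(t,t)$ at $u_d$. Since $G$ is $L$-Lipschitz and $L\geq1$, at any input $u$ we have
\begin{equation}\label{mod}
|\Theta(t,t)-b(t)|\leq\omega(L\|u-u_d\|).
\end{equation}
The law has three steps.

{\it Step i):} Run Algorithm 1 with the standard gain, using a selection from part 2) of Lemma \ref{lem2} with $\rho$ enlarged if necessary. After a number of trials that depends only on the class and $\varepsilon$, it gives an input $\tilde u$ whose error is at most $\varepsilon$. Thus $\|\tilde u-u_d\|\leq L\varepsilon$.

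{\it Step ii):} For $i=0,\ldots,P-1$, apply $\tilde u$ with $\varepsilon$ added at all times $t\equiv i\pmod P$. For these $t$, divide the change in the output at time $t+1$ by $\varepsilon$, and project the quotient onto $[\bl,\bu]$ to obtain $\hat b(t)$. The quotient is an average of $\sum_{j\geq0}\Theta(t,t-jP)$ over inputs within $2L\varepsilon$ of $u_d$. By (\ref{far}) and (\ref{mod}),
\[
|\hat b(t)-b(t)|\leq\omega(2L^2\varepsilon)+L\rho^P.
\]

{\it Step iii):} Restart Algorithm 1 from $\tilde u$ with $\gamma(t)=1/\hat b(t)$ and the above $r$, $W$, $R$, and count the trials from zero again. Suppose that $\|z_k\|\leq C\varepsilon$. Then the segment $[u_k,u_{k+1}]$ lies within $(L+1/\bl)C\varepsilon\leq2LC\varepsilon$ of $u_d$. On this segment, (\ref{eps}) and (\ref{mod}) give $|\hat b(t)-\Theta(t,t)|\leq q\bl$, which is (\ref{gain}). By the last statement of Lemma \ref{lem4} and induction on $k$, we obtain $\|z_k\|\leq C\mu^k\varepsilon$ for all $k$.

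The first two steps take a number of trials that is independent of the plant and of $T$. Hence $\limsup_kE_k^{1/k}\leq\mu$.
\end{proof}

\begin{rem}
Theorem \ref{thm3} covers all learning laws, including adaptive, noncausal and high-order ones. It is a worst-case statement over nonlinear plants of all finite orders, so smaller classes may be learned faster. For a fixed input order $n$ with $5\rho^n<1$, our results place the optimal factor of $\F_\omega(M,\rho)$ between $\rho(1-5\rho^n)$ and $\rho$. The transient constant in the proof grows without bound as $\mu\downarrow\rho$.
\end{rem}

\section{Robustness and the Exact Condition for Uniform Learnability}\label{sec5}

We now allow nonrepetitive disturbances and initial shifts, and return to the problem of Section \ref{sec2}.

\begin{thm}\label{thm4}
A plant satisfying (A1) is uniformly learnable if and only if it satisfies (A2). In that case Algorithm 1 with (\ref{gain})--(\ref{C3}) achieves (\ref{U1}) and (\ref{U2}). More precisely,
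\begin{align}
\|e_k\|&\leq C\mu^k\|e_0\|+C_1\max_{i\leq k}\Delta_{i,0},\qquad C_1=\kappa\left(1+\frac{CH}{1-\mu}\right),\label{R1}\\
\limsup_{k\to\infty}\|e_k\|&\leq C_2\limsup_{k\to\infty}\Delta_{k,k-1},\label{R2}
\end{align}
where $C_2$, like $C$, $\mu$ and $C_1$, does not depend on $T$.
\end{thm}

\begin{proof}
{\it Sufficiency:} By Lemmas \ref{lem1} and \ref{lem2}, the plant lies in some $\F(M,\rho)$ and a selection exists. Take $(\bar w,\bar\delta)=(w_0,\delta_0)$. Then $z_0=-e_0$, and (\ref{jac}) and (A2) give $\|d_k\|\leq\kappa\Delta_{k,0}$. Now (\ref{iss}) yields (\ref{R1}). Together with $\|u_k-u_0\|\leq L(\|z_k\|+\|z_0\|)$, it also yields (\ref{U1}).

Let $K$ be a positive multiple of $N$ with $C\mu^K\leq1/2$. The mask is $N$-periodic in $k$, so (\ref{R1}) may be applied with any trial $iK$ in place of trial $0$. Write $\Delta_\infty=\limsup_k\Delta_{k,k-1}$. Since $\Delta_{iK+j,iK}$ is at most the sum of $j$ consecutive increments, we get $\limsup_i\|e_{iK}\|\leq2C_1K\Delta_\infty$. Applying (\ref{R1}) between consecutive multiples of $K$ gives (\ref{R2}) with $C_2=(2C+1)C_1K$. This implies (\ref{U2}).

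{\it Necessity:} Suppose that some law achieves (\ref{U1}) and (\ref{U2}). Fix $T$, a triple $(u,w,\delta)$ and a second disturbance $w'$. Take $u_0=u$, $y_d=Y(u,w,\delta)$, $w_0=w$, and $\delta_k=\delta$ for all $k$. Then $e_0=0$. If $w_k=w$ for all $k$, then (\ref{U1}) forces $u_1=u$.

Now let $w_k=w'$ for $k\geq1$. The data of trial $0$ are unchanged, so again $u_1=u$. Thus (\ref{U1}) at $k=1$ gives
\[
\|Y(u,w',\delta)-Y(u,w,\delta)\|\leq C_0\|w'-w\|.
\]
By (\ref{U2}) and Lemma \ref{lem1}, $u_k$ converges to the unique solution $U(w')$ of $Y(U(w'),w',\delta)=y_d$. Since $U(w)=u$, (\ref{U1}) also gives
\[
\|U(w')-U(w)\|\leq C_0\|w'-w\|.
\]
At $w'=w$, the derivative of $Y(u,\cdot,\delta)$ is $A^{-1}$, and that of $U$ is $-\Theta^{-1}A^{-1}=-B^{-1}$. Therefore (A2) holds with $\kappa=C_0$.
\end{proof}

\begin{rem}
For a fixed $T$, the conclusions of \cite[Theorem 3]{mz} need no stability assumption. Theorem \ref{thm4} identifies (A2) as the exact price of making such conclusions uniform in $T$. It also shows that knowing the model does not enlarge the set of uniformly learnable plants. Necessity concerns feedforward laws. If a feedback controller is present, the theorem applies to the closed loop whenever that has the form (\ref{sys}) and satisfies (A1).
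\end{rem}

\section{An Analytical Example}\label{sec6}

We illustrate why the gain has to vary with time. With $D$ the unit delay, consider the plants
\begin{equation}\label{ex}
y_k(t+1)=\left[(1-aD)^6u_k\right](t),\qquad|a|\leq1/\sqrt3.
\end{equation}
They have finite impulse responses, are minimum phase and have unit input gain. All of them lie in one class $\F(M,2/3)$ with $\bl=1$ and $\bu=20$. By Theorem \ref{thm1}, one instance of Algorithm 1 halves the error within a number of trials that is independent of $a$ and $T$.

Compare this with any law of the form
\begin{equation}\label{lti}
u_k=u_0+\sum_{i=0}^{k-1}\Gamma_{k,i}e_i,\qquad\Gamma_{k,i}(t,s)=\ell_{k,i}(t-s),
\end{equation}
where the $\ell_{k,i}$ are absolutely summable real two-sided sequences that do not depend on $a$ or $T$. This form includes P-type, PD-type, phase-lead, noncausal and high-order laws, with gains that may change from trial to trial. The following is a version of the classical frequency-domain obstruction \cite{longman,ng}.

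\begin{prop}\label{prop1}
For every law (\ref{lti}) and every $k$, there is a plant (\ref{ex}) for which the supremum of $\|e_k\|$ over all $T$ and all $\|e_0\|\leq1$ is at least $1$.
\end{prop}

\begin{proof}
We have $e_k=e_0-(1-aD)^6\sum_{i<k}\Gamma_{k,i}e_i$, which extends linearly to complex signals. Let $\mathrm j=\sqrt{-1}$ and $T=2t_0+1$, and let the entry $t_0+s$ of $e_0$ be $\mathrm j^{s}$. By induction on $k$, $\|e_k\|$ is bounded uniformly in $t_0$. By dominated convergence, the entry $t_0+s$ of $e_k$ tends to $p_k(\zeta_a)\mathrm j^s$ as $t_0\to\infty$. Here $\zeta_a=(1+\mathrm ja)^6$ and
\[
p_k(\zeta)=1-\zeta\sum_{i<k}p_i(\zeta)\sum_{m=-\infty}^{\infty}\ell_{k,i}(m)\,\mathrm j^{-m}.
\]
The polynomial $p_k$ does not depend on $a$, and $p_k(0)=1$. As $a$ runs through $[-1/\sqrt3,1/\sqrt3]$, the argument of $\zeta_a$ increases from $-\pi$ to $\pi$, and $\zeta_a$ traces a closed curve around the origin. By the maximum modulus principle, $|p_k(\zeta_a)|\geq1$ for some $a$. Multiplying $e_0$ by a suitable unimodular constant and taking real parts completes the proof.
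\end{proof}

\section{Conclusions}\label{sec7}

For the plants (\ref{sys}) with bounded derivatives and a sign-fixed input gain, feedforward learning with bounds independent of the trial length is possible exactly when the plant and its inverse dynamics are incrementally stable. A P-type law with a travelling gain achieves it without a model. When the input gain has a prescribed modulus of continuity, the optimal worst-case convergence factor over all plant orders equals the decay factor $\rho$. Without such a modulus, we have determined the optimal time constant only up to a factor that depends on the derivative bounds. The exact factor for a fixed low plant order also remains open. The selection conditions are sufficient ones, and their constants have been neither optimized nor tested numerically.

\appendices

\section{Proof of Lemma \ref{lem1}}\label{apA}

The $t$th entry of $Y$ depends only on $u(0),\ldots,u(t)$, and its derivative with respect to $u(t)$ is $B(t,t)\in[\bl,\bu]$. Hence the equation $Y(u,w,\delta)=y$ can be solved uniquely, one entry after another. Since $\Theta$ is invertible, $Y(\cdot,w,\delta)$ is a $C^1$ diffeomorphism.

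Fix a column $s$. For $x_j=|\Theta(s+j,s)|$, the identity $A\Theta=B$ gives $x_j\leq\bu(1+\sum_{i<j}x_i)$. Thus $x_j\leq\bu(1+\bu)^j\leq\bl\Lambda^j$ for $j\geq1$. For $x_j=|\Theta^{-1}(s+j,s)|$, the identity $B\Theta^{-1}=A$ gives $x_0\leq1/\bl$ and $x_j\leq\chi(1+\sum_{i<j}x_i)$ for $j\geq1$. Thus $\bu x_j\leq\chi(\bu+\chi)(1+\chi)^{j-1}\leq\Lambda^j$. This proves (\ref{near}).

For (\ref{far}) we use the standard exponential weighting of band matrices. For a lower triangular matrix $X$, let $X_\rho(t,s)=\rho^{s-t}X(t,s)$. This is a similarity transformation. With $p=l+n+1$,
\[
\max\left\{\|A_\rho-A\|,\|B_\rho-B\|\right\}\leq p\bu(\rho^{-p}-1).
\]
Choose $\rho<1$ so close to $1$ that the right side is at most $1/(2\kappa)$. A Neumann series gives $\|A_\rho^{-1}\|\leq2\kappa$ and $\|B_\rho^{-1}\|\leq2\kappa$. Hence $\Theta_\rho=A_\rho^{-1}B_\rho$ and $(\Theta^{-1})_\rho=B_\rho^{-1}A_\rho$ both have norm at most $2\kappa[1+(p+1)\bu\rho^{-p}]$. Take $M$ to be the largest of this number, $\bu$ and $1/\bl$.

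\section{Proof of Lemma \ref{lem2}}\label{apB}

{\it 1):} Given $W$, let $R$ be the least positive integer that satisfies (\ref{C2}). Then
\begin{equation}\label{min}
\eta\alpha^W<H\nu^{R-1}.
\end{equation}
This also holds if $R=1$, because $\eta<1/2$ and $H\geq1$. By (\ref{min}), condition (\ref{C3}) follows from
\begin{equation}\label{suff}
(\nu/\mu)^R\leq\frac{\eta\alpha\nu}{10H^2N^2}.
\end{equation}
Both $R$ and $N$ grow linearly with $W$, and $\nu<\mu$. So (\ref{suff}) holds for all large $W$.

{\it 2):} Take $\alpha=(1+q)/2$ and $\eta=(1-q)/8$. Then $\mu_0=(q+2\eta)/\alpha=(1+3q)/(2+2q)<1$. Choose $r\geq1$ with $2\Lambda\alpha^r\leq\eta$ and $e^{-1/(2r)}\geq\mu_0$. These numbers, and the constants $c_i$ below, depend only on $\bl$ and $\bu$. Put $\mu=\sqrt\nu=e^{-1/(2r\tau)}$. Since $\tau\geq1$, we have $\mu\geq\mu_0$, so (\ref{C1}) holds.

Moreover, $\nu\geq1/e$ and $H\leq6M^2\tau$. With $R$ as in part 1), (\ref{min}) gives $N\leq c_1\tau(W+\ln H)\leq c_1\tau WH$. By (\ref{C2}), $(\nu/\mu)^R=\nu^{R/2}\leq\alpha^{W/2}$. Hence (\ref{suff}) holds once $W^2\alpha^{W/2}\leq c_2\tau^{-2}H^{-4}$, and this is true for $W=\lceil c_3\ln(2M\tau)\rceil$. Finally, (\ref{min}) gives
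\[
C\leq\frac{2NH}{\eta\nu\alpha^{W+1}}\leq(2M\tau)^{c_4}.
\]
Take $c=\max\{2r,c_4\}$.

\section{Proof of Lemma \ref{lem3}}\label{apC}

By (\ref{near}), (\ref{far}) and $M\geq\max\{\bu,1/\bl\}$, we have for $j\geq1$
\[
|\Theta(t,t-j)|\leq\bl h_j,\qquad|\Theta^{-1}(t,t-j)|\leq h_j/\bu.
\]
These bounds, and those on the diagonal entries, are preserved by averaging.

Let $\bar\Theta$ be the average of the Jacobian of $G$ over the segment $[u_k,u_{k+1}]$. By (\ref{law}),
\[
z_{k+1}(t)=z_k(t)-\sum_{j=0}^t\bar\Theta(t,t-j)\gamma(t-j)m_k(t-j)\left[z_k(t-j)+d_k(t-j)\right].
\]
By (\ref{gain}), the coefficient of $z_k(t)$ has modulus at most $q_k(t)$. Also, $|\bar\Theta(t,t-j)|\gamma(t-j)$ is at most $\chi$ for $j=0$ and at most $h_j$ for $j\geq1$. Since $\chi+\sum_jh_j\leq H$, we obtain (\ref{E}).

Let $\Psi$ be the average of the Jacobian of $G^{-1}$ over the segment $[y_d,G(u_k)]$. Then $v_k=\Psi z_k$, so
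\[
\left|\bu\,v_k(t)-\bu\,\Psi(t,t)z_k(t)\right|\leq\Sigma_k(t),\qquad1\leq\bu\,\Psi(t,t)\leq\chi.
\]
This gives (\ref{I1}) and (\ref{I2}).

\section{Proof of Lemma \ref{lem4}}\label{apD}

By (\ref{C1}), $\eta<1/2$ and $\sum_{j\geq1}h_j\alpha^{rj}\leq\sum_{j\geq1}(\eta/2)^j\leq\eta$. By (\ref{C2}) and (\ref{C3}), $\nu^R\leq\alpha^W\leq\mu^R$, so $\rho\leq\nu\leq\mu$. The function $V$ is increasing, and $V(N)\geq1$ by (\ref{C2}). Thus (\ref{P1}) and (\ref{P2}) imply $|z_k(t)|\leq V(N)a_k$ at every phase, which is (\ref{iss}). We also have
\begin{equation}\label{arec}
a_{k+1}=\mu a_k+\alpha^{-W-1}H\|d_k\|,\qquad a_{k-i}\leq\mu^{-i}a_k\leq\nu^{-i}a_k\quad(0\leq i\leq k).
\end{equation}

{\it Step a): The coupling sums.} Suppose that (\ref{P1}) and (\ref{P2}) hold at $(k,s)$ for all $s<t$, and let $\phi=\phi_k(t)$. We claim that
\begin{align}
S_k(t)&\leq\left(\eta\alpha^\phi1_{\phi<W}+H\nu^{N-\phi}\right)a_k,\label{S1}\\
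\Sigma_k(t)&\leq\left(\eta\alpha^\phi1_{\phi<W}+2N^2H\alpha^W\right)a_k\quad\hbox{if }\phi<W+1.\label{S2}
\end{align}
The sample $t-j$ has phase $(\phi+rj)\bmod N$. We split the indices $j\geq1$ into three groups.

The indices with $\phi+rj<W$ occur only if $\phi<W$. By (\ref{P1}), they contribute at most $\sum_jh_j\alpha^{\phi+rj}a_k\leq\eta\alpha^\phi a_k$ to each sum.

The indices with $W\leq\phi+rj<N$ belong to resting samples and contribute nothing to $S_k(t)$. There are at most $N-1$ of them. If $\phi<W+1$, then $\nu^{W-\phi}\leq1/\rho$. By (\ref{P2}) and $\nu^r=\rho$, each then contributes to $\Sigma_k(t)$ at most
\[
M^2\rho^jV(\phi+rj)a_k=2NM^2\alpha^W\nu^{W-\phi}a_k\leq2NH\alpha^Wa_k.
\]

For the indices with $\phi+rj\geq N$, the weights $h_j$ sum to at most $M^2\nu^{N-\phi}/(1-\rho)=\rho H\nu^{N-\phi}$. A sample with $m_k=1$ has error at most $a_k$, which proves (\ref{S1}). Any sample has error at most $V(N)a_k$. So, if $\phi<W+1$, this group contributes to $\Sigma_k(t)$ at most $2N\rho H\alpha^W\nu^{W-\phi}a_k\leq2NH\alpha^Wa_k$. This proves (\ref{S2}).

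We now prove (\ref{P1}) and (\ref{P2}) by induction on $(k,t)$ in lexicographic order. For $k=0$, both follow from $\|z_0\|=\alpha^{W+1}a_0$. Let $k\geq1$ and $\phi=\phi_k(t)$. By the induction hypothesis, (\ref{S1}) and (\ref{S2}) are available at $(k,t)$ and in all earlier trials.

{\it Step b): Learning, that is, (\ref{P1}) for $1\leq\phi<W+1$.} In trial $k-1$ the sample had phase $\phi-1<W$ and was updated. By (\ref{C2}),
\[
H\nu^{N-\phi+1}\leq H\nu^R\leq\eta\alpha^W\leq\eta\alpha^{\phi-1}.
\]
Hence (\ref{E}), (\ref{S1}), (\ref{C1}) and (\ref{arec}) give
\[
|z_k(t)|\leq(q+2\eta)\alpha^{\phi-1}a_{k-1}+H\|d_{k-1}\|\leq\alpha^\phi\left(\mu a_{k-1}+\alpha^{-W-1}H\|d_{k-1}\|\right)=\alpha^\phi a_k.
\]

{\it Step c): Rest, that is, (\ref{P2}) for $\phi\geq W$.} Put $i=\min\{k,\lfloor\phi-W\rfloor\}$ and $X=\alpha^W\nu^{W-\phi}a_k$. Either $k-i=0$, or the phase in trial $k-i$ lies in $[W,W+1)$. In the latter case (\ref{P1}) applies there, by Step b) if $i=0$. In both cases
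\[
|z_{k-i}(t)|\leq\alpha^Wa_{k-i}\leq X.
\]
For $1\leq j\leq i$, the sample rests in trial $k-j$ with phase $\phi-j$. By (\ref{S1}), (\ref{arec}) and (\ref{C2}),
\[
S_{k-j}(t)\leq H\nu^{N-\phi+j}a_{k-j}\leq H\nu^R\nu^{W-\phi}a_k\leq X,\qquad
H\|d_{k-j}\|\leq\alpha^Wa_{k-j+1}\leq X.
\]
Applying (\ref{E}) $i$ times gives $|z_k(t)|\leq(2i+1)X\leq2NX=V(\phi)a_k$.

{\it Step d): Re-entry, that is, (\ref{P1}) for $\phi<1$.} Put $k'=\max\{k-R,0\}$. The sample rests in trials $k',\ldots,k-1$, so $v_k(t)=v_{k'}(t)$. If $k'>0$, its phase in trial $k'$ is $W+\phi\in[W,W+1)$. Then (\ref{I1}), (\ref{P1}) and (\ref{S2}) give
\[
\bu\,|v_{k'}(t)|\leq\left(\chi+2N^2H\right)\alpha^Wa_{k'}\leq3N^2H\alpha^Wa_{k'}.
\]
If $k'=0$, the same bound follows from $\bu\,|v_0(t)|\leq H\|z_0\|$. Since $a_{k'}\leq\mu^{-R}a_k$, inequalities (\ref{I2}), (\ref{S2}) and (\ref{C3}) yield
\[
|z_k(t)|\leq\left(5N^2H\alpha^W\mu^{-R}+\eta\alpha^\phi\right)a_k\leq\frac{\alpha+\alpha^\phi}{2}\,a_k\leq\alpha^\phi a_k.
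\]

This completes the induction. The second inequality of (\ref{gain}) entered only through (\ref{E}) for trials before $k$, which proves the last statement of the lemma.

\section{Proof of Lemma \ref{lem5}}\label{apE}

Let $(k,t)\in\cS$ and $1\leq j\leq n$. An index $i\geq k$ with $(i,t-j)\in\cS$ is congruent to $k-j$ modulo $n$, and so is at least $k+n-j$. Therefore
\begin{equation}\label{tail}
\sigma^{j-k}|\pi_{k'}(t-j)-\pi_k(t-j)|\leq\xi,\quad\forall k'\geq k.
\end{equation}
With $k'=T$, this gives $\psi_{k,t}(\pi_T)=1$ for all $(k,t)\in\cS$. Hence $g_t(\pi_T)=\pi_T(t)$, and $x=\pi_T$ produces the zero output.

Suppose that $(k,t),(k',t)\in\cS$ with $k'>k$, and that $\psi_{k',t}(x)\neq0$. Then $k'\geq k+n$, so
\[
\sigma^{j-k}|x(t-j)-\pi_{k'}(t-j)|\leq\sigma^{k'-k}\leq\xi,\quad1\leq j\leq n.
\]
Together with (\ref{tail}), this gives $\psi_{k,t}(x)=1$. So at any $x$, all but at most one of the functions $\psi_{k,t}$ take the value $0$ or $1$. At these extreme values their gradients vanish. Writing $J(t,t-j)=\partial g_t/\partial x(t-j)$, we obtain
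\[
\sum_{j=1}^n\sigma^{-j}|J(t,t-j)|\leq\frac1{1-4\xi}\leq\frac1{1-5\rho^n}=\frac\rho\sigma.
\]
Since $(\sigma/\rho)^j\leq\sigma/\rho$ for $j\geq1$, it follows that
\begin{equation}\label{row}
\sum_{j=1}^n\rho^{-j}|J(t,t-j)|\leq1.
\end{equation}

For this plant $A=I$ and $B=\Theta=\bl(I-J)$. By (\ref{row}), (A1) holds and $|\Theta(t,t-j)|\leq\bl\rho^j$. The matrix $Q=(I-J)^{-1}$ satisfies $Q(s,s)=1$ and $Q(t,s)=\sum_jJ(t,t-j)Q(t-j,s)$ for $t>s$. By (\ref{row}) and induction on $t$, $|Q(t,s)|\leq\rho^{t-s}$. These estimates hold for every trial length, so (A2) and (\ref{far}) follow. They also show that the map from $y$ to $x$ is Lipschitz with constant $1/(1-\rho)$. As this map sends $0$ to $\pi_T$, we conclude that $\|x-\pi_T\|\leq\|y\|/(1-\rho)$.

\end{document}
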